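# A Short Proof for Bootstrap Inference on the Rank of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Fang (2019) test the hypothesis $\operatorname{rank}(\Pi_0)\le r$ by summing the smallest squared singular values of an estimator of $\Pi_0$. We give a short proof of their main theorems under their assumptions. The limit law of the statistic requires only that the centered and rescaled estimator converge in law. Pointwise exact asymptotic size also requires a consistent bootstrap, their conditions on the tuning parameters, and a limit law that is regular at the critical value. The proof rests on one identity: we take the last rows of a singular value decomposition of the estimator and multiply them by a basis of the null space of $\Pi_0$. A single convergent subsequence then handles both the statistic and its bootstrap counterpart, and no perturbation bound for singular values or subspaces is used. We also obtain consistency of the tests, validity of the two-step test, and the null limit under the two convergence rates that arise with cointegration.

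**Keywords:** Matrix rank, Singular values, Directional differentiability, Bootstrap.

## 1 Introduction

Questions about identification, cointegration and the number of latent types often reduce to questions about rank. For an unknown $m\times k$ matrix $\Pi_0$ with $m\ge k$, and a given $r\in\{0,\ldots,k-1\}$, the hypotheses are

$$
\mathrm H_0:\operatorname{rank}(\Pi_0)\le r\qquad\text{against}\qquad \mathrm H_1:\operatorname{rank}(\Pi_0)>r. \tag{1}
$$

Chen and Fang (2019), hereafter CF, show that a test calibrated at rank exactly $r$, such as that of Kleibergen and Paap (2006), may reject too often when the rank is smaller. Their own test uses $\phi_r(\hat\Pi_n)$, the sum of the $k-r$ smallest squared singular values of an estimator $\hat\Pi_n$. Their Theorem 3.1 gives its limit law at every point of the null, and their Theorems 3.2 and 3.3 justify bootstrap critical values.

We reprove these three theorems in full. The difficult step in CF is the second order directional derivative of $\phi_r$. They write $\phi_r$ as a minimum over matrices with orthonormal columns and study how the minimum responds to a perturbation. This takes an error bound for the minimizers, a fixed point argument for the continuity of a correspondence, Berge's maximum theorem, and two projection lemmas (see their Lemmas D.1–D.4). Their bootstrap needs a separate analysis of the estimated singular vectors (their Lemma D.6). Here these steps are replaced by identity (2) below and the compactness of the orthogonal group. Beyond elementary facts, we use only the existence of the singular value decomposition and the extended continuous mapping theorem.

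The behavior of small singular values is classical, and our contribution is the proof. Stewart (1984) gives a perturbation expansion. Eaton and Tyler (1994), building on their work on Wielandt's eigenvalue inequality, obtain the joint limit law of the singular values, from which the null limit in CF can be deduced. That limit also follows from the expansion of the truncated decomposition in Vu, Chunikhina and Raich (2021, Corollary 2), which is derived from coupled quadratic equations for the perturbed subspaces. Choudhury, Das and Chatterjee (2026) treat zero singular values through a lemma on matrices with one diverging block. Another familiar route is block Gaussian elimination. It requires expanding a Schur complement and controlling the effect of nonorthogonal factors on singular values, and it leaves the singular vectors in the bootstrap to a further argument. Each of these routes approximates the perturbed problem by a reduced one and controls the error. Our identity is exact, and it already contains the singular vectors that the bootstrap uses.

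The closest argument we know is that of Olikier, Mlinarić, Absil and Uschmajew (2025, Section 5.1.2), on the tangent cone to the matrices of rank at most $r$. They multiply a sequence of such matrices on the left by its own null vectors and on the right by those of its limit, and then extract a convergent subsequence. We apply this device to all trailing singular vectors of an arbitrary sequence. The product is then no longer zero, and it displays the singular values we want. Identities of this kind underlie the theorems of Davis and Kahan (1970) and Wedin (1972), and the integral Hellmann–Feynman formula of Parr (1964) is a scalar relative. The role of estimated null spaces in rank tests is emphasized by Al-Sadoon (2017). For the first order derivative we use the minimum principle of Fan (1949) and the standard sandwich argument of Danskin (1967), both written out below. The tests are those of CF, who draw on Dümbgen (1993), Hong and Li (2018) and Fang and Santos (2019). Our probabilistic steps are standard subsequence arguments.

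Our notation is close to that of CF. We write $\mathbf M^{m\times k}$ for the real $m\times k$ matrices, $\mathbb S^{m\times k}$ for those with orthonormal columns, and $\|\cdot\|$ for the Frobenius norm. A singular value decomposition (SVD) is a factorization $A=P\Sigma Q^\top$ with $P,Q$ square and orthogonal and $\Sigma$ rectangular diagonal, with diagonal $\sigma_1(A)\ge\sigma_2(A)\ge\cdots\ge0$. For a matrix $A$ of any size and an integer $s$, put

$$
\phi_s(A)=\sum_{j>s}\sigma_j^2(A),
$$

where $j$ runs over the indices of the singular values. Thus $\phi_s(A)=\|A\|^2$ for $s\le0$, and empty sums are zero. The function $\phi_s$ is continuous, homogeneous of degree two, and invariant under multiplication by orthogonal matrices on either side. All statistics are taken to be measurable.

Section 2 explains the idea, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

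## 2 Motivations and Overview

Let $\Pi$ have rank $r_0\le r$, and let the columns of $Q_2$ be an orthonormal basis of $\ker\Pi$. Consider $A_n=\Pi+t_nM_n$ with $t_n\downarrow0$ and $M_n\to M$, and take any SVD $A_n=P_n\Sigma_nQ_n^\top$. Throughout the paper, $P_{2,n}$ and $Q_{2,n}$ denote $P_n$ and $Q_n$ without their first $r_0$ columns, and $\Sigma_{2,n}$ denotes $\Sigma_n$ without its first $r_0$ rows and columns.

The last $m-r_0$ rows of $\Sigma_nQ_n^\top=P_n^\top A_n$ read $\Sigma_{2,n}Q_{2,n}^\top=P_{2,n}^\top A_n$. Since $A_nQ_2=t_nM_nQ_2$, multiplying on the right by $Q_2/t_n$ gives

$$
\boxed{\ \frac{\Sigma_{2,n}}{t_n}\,\big(Q_{2,n}^\top Q_2\big)=P_{2,n}^\top M_nQ_2.\ } \tag{2}
$$

If $P_{2,n}\to P_2$ and $Q_{2,n}\to Q_2$, the factor in parentheses tends to the identity. Hence $\Sigma_{2,n}/t_n\to P_2^\top MQ_2$, which identifies the limits of all the small singular values at once.

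The singular vectors need not converge. For instance, if $\Pi=0$ and $A_n=t_nI_2$, then $P_n=Q_n$ may be any orthogonal matrix. They do converge along subsequences, and every limit of $(P_{2,n},Q_{2,n})$ consists of orthonormal bases of $\ker\Pi^\top$ and $\ker\Pi$. This is enough, because the singular values of $P_2^\top MQ_2$ are the same for all such bases.

## 3 The Inferential Results

We begin with one deterministic proposition. The limit laws and the properties of the tests are then drawn from it.

### 3.1 Differential Properties

For $\Pi\in\mathbf M^{m\times k}$, let $\Psi(\Pi)$ be the set of minimizers of $\|\Pi U\|^2$ over $U\in\mathbb S^{k\times(k-r)}$, and define

$$
\phi'_{r,\Pi}(M)=\min_{U\in\Psi(\Pi)}2\operatorname{tr}(U^\top\Pi^\top MU). \tag{3}
$$

When $r_0=\operatorname{rank}(\Pi)\le r$, let the columns of $P_2$ and $Q_2$ be orthonormal bases of $\ker\Pi^\top$ and $\ker\Pi$, and define

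$$
\phi''_{r,\Pi}(M)=\phi_{r-r_0}(P_2^\top MQ_2)=\sum_{j=r-r_0+1}^{k-r_0}\sigma_j^2(P_2^\top MQ_2). \tag{4}
$$

By orthogonal invariance, (4) does not depend on the choice of bases.

**Proposition 3.1.** *Let $A_n\to\Pi$ and $M_n\to M$ in $\mathbf M^{m\times k}$, let $0<t_n\to0$, and put $r_0=\operatorname{rank}(\Pi)$.*

*(i) If $A_n=\Pi+t_nM_n$, then $\{\phi_r(A_n)-\phi_r(\Pi)\}/t_n\to\phi'_{r,\Pi}(M)$.*

*(ii) If $r_0\le r$ and $A_nv=t_nM_nv$ for all $v\in\ker\Pi$, then $\phi_r(A_n)/t_n^2\to\phi''_{r,\Pi}(M)$.*

*(iii) If $r_0\le r$, then $\phi_{r-r_0}(P_{2,n}^\top M_nQ_{2,n})\to\phi''_{r,\Pi}(M)$ for any choice of SVDs of the $A_n$.*

When $r_0\le r$, the map (3) vanishes and part (ii) applies to $A_n=\Pi+t_nM_n$. Thus (3) and (4) are the first and second order Hadamard directional derivatives found by CF. Part (iii) serves the bootstrap.

### 3.2 The Asymptotic Distributions

From now on $r_0=\operatorname{rank}(\Pi_0)$, and $P_{0,2}$ and $Q_{0,2}$ are the bases in (4) for $\Pi_0$.

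**Assumption 3.1.** The estimator $\hat\Pi_n$ is a function of the data $\{X_i\}_{i=1}^n$, and $\tau_n(\hat\Pi_n-\Pi_0)\xrightarrow{L}\mathcal M$ for constants $\tau_n\uparrow\infty$ and a random matrix $\mathcal M$.

**Theorem 3.1** (CF, Theorem 3.1). *Under Assumption 3.1, whatever the rank of $\Pi_0$,*

$$
\tau_n\{\phi_r(\hat\Pi_n)-\phi_r(\Pi_0)\}\xrightarrow{L}\min_{U\in\Psi(\Pi_0)}2\operatorname{tr}(U^\top\Pi_0^\top\mathcal MU). \tag{5}
$$

*If moreover $r_0\le r$, then*

$$
\tau_n^2\phi_r(\hat\Pi_n)\xrightarrow{L}\sum_{j=r-r_0+1}^{k-r_0}\sigma_j^2(P_{0,2}^\top\mathcal MQ_{0,2}). \tag{6}
$$

The law of $\mathcal M$ is unrestricted, and the singular values of $\Pi_0$ may be repeated.

### 3.3 The Bootstrap Inference

**Assumption 3.2.** The matrix $\hat{\mathcal M}_n^*$ is a function of the data and of weights $W$ that are independent of the data, and

$$
d_n=\sup_f\big|E_W[f(\hat{\mathcal M}_n^*)]-E[f(\mathcal M)]\big|\xrightarrow{p}0.
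$$

Here $f$ ranges over the 1-Lipschitz functions bounded by one. The symbols $E_W$ and $P_W$ denote expectation and probability with the data held fixed.

CF estimate the map (4) in two ways. The *numerical estimator*, with step size $\kappa_n>0$, is

$$
\hat\phi''_{r,n}(M)=\frac{\phi_r(\hat\Pi_n+\kappa_nM)-\phi_r(\hat\Pi_n)}{\kappa_n^2}. \tag{7}
$$

The *analytic estimator* uses a rank estimate $\hat r_n\in\{0,\ldots,k\}$ and an SVD $\hat\Pi_n=\hat P_n\hat\Sigma_n\hat Q_n^\top$. Delete the first $\hat r_n$ columns of $\hat P_n$ and $\hat Q_n$ to get $\hat P_{2,n}$ and $\hat Q_{2,n}$, and set

$$
\hat\phi''_{r,n}(M)=\phi_{r-\hat r_n}(\hat P_{2,n}^\top M\hat Q_{2,n}). \tag{8}
$$

Our convention for $\phi_s$ gives (8) a meaning even when $\hat r_n>r$. In either case the critical value at level $\alpha\in(0,1)$ is

$$
\hat c_{n,1-\alpha}=\inf\big\{c:P_W\big(\hat\phi''_{r,n}(\hat{\mathcal M}_n^*)\le c\big)\ge1-\alpha\big\}. \tag{9}
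$$

**Theorem 3.2** (CF, Theorem 3.2). *Suppose Assumptions 3.1 and 3.2 hold. Use either (7) with $\kappa_n\downarrow0$ and $\tau_n\kappa_n\to\infty$, or (8) with $\hat r_n\xrightarrow{p}r_0$ under $\mathrm H_0$.*

*(i) Under $\mathrm H_0$, if the distribution function of the limit in (6) is continuous and strictly increasing at its $(1-\alpha)$-quantile $c_{1-\alpha}$, then $P(\tau_n^2\phi_r(\hat\Pi_n)>\hat c_{n,1-\alpha})\to\alpha$.*

*(ii) Under $\mathrm H_1$, $P(\tau_n^2\phi_r(\hat\Pi_n)>\hat c_{n,1-\alpha})\to1$.*

The two-step test allows the rank estimate to be wrong with a fixed probability $\beta\in(0,\alpha)$. It uses (8) and rejects when $\psi_n=1$, where

$$
\psi_n=1\big\{\hat r_n>r\ \text{ or }\ \tau_n^2\phi_r(\hat\Pi_n)>\hat c_{n,1-\alpha+\beta}\big\}.
$$

**Theorem 3.3** (CF, Theorem 3.3). *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) Under $\mathrm H_0$, if $\liminf_nP(\hat r_n=r_0)\ge1-\beta$ and the distribution function of the limit in (6) is continuous and strictly increasing at its $(1-\alpha+\beta)$-quantile, then $\limsup_nE[\psi_n]\le\alpha$.*

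*(ii) Under $\mathrm H_1$, $E[\psi_n]\to1$.*

### 3.4 Illustration: Cointegration

In error-correction models the estimator converges faster on $\ker\Pi_0$ than in other directions. CF treat this case with a second, longer derivative calculation (their Proposition E.1). Proposition 3.1(ii) already covers it, since it imposes a rate only on the null space.

**Proposition 3.2** (CF, Proposition E.2). *Let $m=k$ and $r_0\le r$. Choose $Q_{0,1}$ so that $[Q_{0,1},Q_{0,2}]$ is orthogonal, and suppose that $B_0=[Q_{0,1},P_{0,2}]^\top$ is invertible. Let $D_n=\operatorname{diag}(\tau_nI_{r_0},\tau_n^2I_{k-r_0})$ with $\tau_n\uparrow\infty$. If $(\hat\Pi_n-\Pi_0)B_0^{-1}D_nB_0\xrightarrow{L}\mathcal M$, then $\tau_n^4\phi_r(\hat\Pi_n)\xrightarrow{L}\phi''_{r,\Pi_0}(\mathcal M)$.*

## 4 Conclusion

The null limit of the CF statistic and the consistency of both derivative estimators come from identity (2) and one convergent subsequence of SVDs. The argument is the same whether the true rank equals $r$ or lies below it. Like the original theorems, the results are pointwise in $\Pi_0$ and concern matrices of fixed size.

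## Appendix A: Proofs of Main Results

**Proof of Proposition 3.1.** Take any SVDs $A_n=P_n\Sigma_nQ_n^\top$. It suffices to show that every subsequence has a further subsequence along which the stated limits hold. By compactness we may therefore assume that $P_n\to P$ and $Q_n\to Q$, with $P$ and $Q$ orthogonal. Then $\Sigma_n=P_n^\top A_nQ_n\to\Sigma:=P^\top\Pi Q$. The limit is diagonal with nonnegative, nonincreasing entries, so $\Pi=P\Sigma Q^\top$ is an SVD.

*Parts (ii) and (iii).* Exactly the first $r_0$ diagonal entries of $\Sigma$ are nonzero. The limits of $P_{2,n}$ and $Q_{2,n}$ are thus orthonormal bases of $\ker\Pi^\top$ and $\ker\Pi$, and we use them as $P_2$ and $Q_2$ in (4). Part (iii) now follows from the continuity of $\phi_{r-r_0}$.

Under the hypothesis of (ii),

$$
\Sigma_{2,n}Q_{2,n}^\top Q_2=P_{2,n}^\top A_nQ_2=t_nP_{2,n}^\top M_nQ_2 .
$$

The square matrix $Q_{2,n}^\top Q_2$ tends to the identity. It is therefore invertible for large $n$, and $\Sigma_{2,n}/t_n\to P_2^\top MQ_2$. The singular values of $\Sigma_{2,n}$ are $\sigma_{r_0+1}(A_n),\ldots,\sigma_k(A_n)$, so

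$$
\phi_r(A_n)/t_n^2=\phi_{r-r_0}(\Sigma_{2,n}/t_n)\to\phi_{r-r_0}(P_2^\top MQ_2).
$$

*Part (i).* This part is needed only for (5). Let $A\in\mathbf M^{m\times k}$ have singular values $\sigma_j$ and right singular vectors $q_j$. For $U\in\mathbb S^{k\times(k-r)}$, the numbers $w_j=\|U^\top q_j\|^2$ lie in $[0,1]$ and sum to $k-r$, and $\|AU\|^2=\sum_j\sigma_j^2w_j$. This gives Fan's inequality

$$
\|AU\|^2-\phi_r(A)=\sum_{j\le r}(\sigma_j^2-\sigma_{r+1}^2)w_j+\sum_{j>r}(\sigma_{r+1}^2-\sigma_j^2)(1-w_j)\ge0, \tag{A.1}
$$

with equality at $U=[q_{r+1},\ldots,q_k]$.

Let $U_n$ and $U_*$ consist of the last $k-r$ columns of $Q_n$ and $Q$. Then $U_n\to U_*$, and $U_*\in\Psi(\Pi)$ by (A.1). Put $h(U)=2\operatorname{tr}(U^\top\Pi^\top MU)$ and

$$
h_n(U)=\frac{\|A_nU\|^2-\|\Pi U\|^2}{t_n}=2\operatorname{tr}(U^\top\Pi^\top M_nU)+t_n\|M_nU\|^2 .
$$

Applying (A.1) to $\Pi$ and to $A_n$ yields, for every $U\in\Psi(\Pi)$,

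$$
h_n(U_n)\le\frac{\phi_r(A_n)-\phi_r(\Pi)}{t_n}\le h_n(U).
$$

The outer terms tend to $h(U_*)$ and $h(U)$, so $U_*$ minimizes $h$ over $\Psi(\Pi)$. Taking $U=U_*$ shows that the middle term tends to $h(U_*)=\phi'_{r,\Pi}(M)$. ∎

The remaining proofs use the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) in the following form.

> **(CM)** Let $Z_n\xrightarrow{L}Z$ in a Euclidean space. Let $g_n$ and $g$ be real Borel functions such that $g_n(z_n)\to g(z)$ whenever $z_n\to z$. Then $g_n(Z_n)\xrightarrow{L}g(Z)$.

**Proof of Theorem 3.1.** Apply (CM) to $Z_n=\tau_n(\hat\Pi_n-\Pi_0)$. For (5), take $g_n(M)=\tau_n\{\phi_r(\Pi_0+M/\tau_n)-\phi_r(\Pi_0)\}$. For (6), take $g_n(M)=\tau_n^2\phi_r(\Pi_0+M/\tau_n)$. The hypothesis of (CM) is supplied by parts (i) and (ii) of Proposition 3.1, respectively, with $t_n=1/\tau_n$. ∎

**Proof of Theorem 3.2.** We show that

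$$
\hat c_{n,1-\alpha}\xrightarrow{p}c_{1-\alpha}\ \text{ in case (i)},\qquad
\tau_n^{-2}\hat c_{n,1-\alpha}\xrightarrow{p}0\ \text{ in case (ii)}. \tag{A.2}
$$

This suffices. In case (i), (6) and Slutsky's lemma then give $\tau_n^2\phi_r(\hat\Pi_n)-\hat c_{n,1-\alpha}\xrightarrow{L}\phi''_{r,\Pi_0}(\mathcal M)-c_{1-\alpha}$. The limit has no atom at zero and is positive with probability $\alpha$. In case (ii), $\phi_r(\hat\Pi_n)-\tau_n^{-2}\hat c_{n,1-\alpha}\xrightarrow{p}\phi_r(\Pi_0)>0$.

We may place all samples on one probability space. The following limits hold in probability:

- $d_n\to0$ and $\hat\Pi_n\to\Pi_0$;
- $R_n:=(\hat\Pi_n-\Pi_0)/\kappa_n\to0$, if (7) is used;
- $\hat r_n\to r_0$, if (8) is used and $\mathrm H_0$ holds.

Every subsequence has a further subsequence along which they hold almost surely. It is enough to establish the limits in (A.2) along that subsequence, at each outcome of the data where the listed limits hold. Fix such an outcome, and let $M_n\to M$.

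In case (i), $\hat\phi''_{r,n}(M_n)\to\phi''_{r,\Pi_0}(M)$. For (8) this is Proposition 3.1(iii) with $A_n=\hat\Pi_n$, since $\hat r_n=r_0$ eventually. For (7), two applications of Proposition 3.1(ii) give

$$
\hat\phi''_{r,n}(M_n)=\frac{\phi_r(\Pi_0+\kappa_n(R_n+M_n))}{\kappa_n^2}-\frac{\phi_r(\Pi_0+\kappa_nR_n)}{\kappa_n^2}\to\phi''_{r,\Pi_0}(M)-0.
$$

In case (ii), $\tau_n^{-2}\hat\phi''_{r,n}(M_n)\to0$. For (8) this holds because $0\le\hat\phi''_{r,n}(M_n)\le\|M_n\|^2$. For (7) it holds because the numerator is bounded and $\tau_n\kappa_n\to\infty$.

Since $d_n\to0$, we have $\hat{\mathcal M}_n^*\xrightarrow{L}\mathcal M$ under $P_W$. By (CM), still under $P_W$,

$$
\hat\phi''_{r,n}(\hat{\mathcal M}_n^*)\xrightarrow{L}\phi''_{r,\Pi_0}(\mathcal M)\ \text{ in case (i)},\qquad
\tau_n^{-2}\hat\phi''_{r,n}(\hat{\mathcal M}_n^*)\xrightarrow{L}0\ \text{ in case (ii)}.
$$

Put $c=c_{1-\alpha}$ in the first case and $c=0$ in the second. In both cases the limiting distribution function $F$ satisfies $F(c-\varepsilon)<1-\alpha<F(c+\varepsilon)$ for every $\varepsilon>0$. If $c\pm\varepsilon$ are continuity points of $F$, the conditional distribution functions eventually satisfy the same inequalities. Their $(1-\alpha)$-quantiles then lie within $\varepsilon$ of $c$. Such $\varepsilon$ can be taken arbitrarily small, which proves (A.2). ∎

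**Proof of Theorem 3.3.** Under $\mathrm H_0$, let $\tilde c_n$ be the critical value (9) at level $\alpha-\beta$, computed from (8) with $r_0$ in place of $\hat r_n$. On the event $\{\hat r_n=r_0\}$ we have $\hat r_n\le r$ and $\hat c_{n,1-\alpha+\beta}=\tilde c_n$. Hence

$$
E[\psi_n]\le P(\hat r_n\ne r_0)+P(\tau_n^2\phi_r(\hat\Pi_n)>\tilde c_n).
$$

The first term has limit superior at most $\beta$, and the second tends to $\alpha-\beta$ by Theorem 3.2(i). Part (ii) follows from Theorem 3.2(ii) at level $\alpha-\beta$, whose proof places no condition on $\hat r_n$. ∎

**Proof of Proposition 3.2.** Put $C_n=B_0^{-1}D_n^{-1}B_0$, which tends to zero. The first $r_0$ rows of $B_0Q_{0,2}$ vanish, so $C_nQ_{0,2}=\tau_n^{-2}Q_{0,2}$. Whenever $M_n\to M$, the matrices $A_n=\Pi_0+M_nC_n$ therefore satisfy the hypotheses of Proposition 3.1(ii) with $t_n=\tau_n^{-2}$. Now apply (CM) with $Z_n=(\hat\Pi_n-\Pi_0)C_n^{-1}$ and $g_n(M)=\tau_n^4\phi_r(\Pi_0+MC_n)$. ∎
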